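# Principal components of one mixture component in high dimensions with arbitrary other components

Claude

*Autonomous unpublished manuscript*

**Abstract** A well-separated eigenvalue of the covariance matrix of one component, and linear functionals of its eigenvector, are estimated in a mixture with finitely many components and known, nondegenerate, varying concentrations. The component of interest has bounded moments of order $q>2$ and effective dimension $D\le n^{1-\eta}$. The ambient dimension is at most polynomial in the sample size $n$. The other components are either arbitrary ($r=0$) or have bounded moments of order $r\in[2,\min(q,4)]$. Polynomial-time estimators are constructed which converge at the dimension-free rate $n^{-(q-2)/(2q-r)}$. For the first principal component this rate is minimax if $r=q$ or if the concentration of the component stays away from one. For $r=4$ the estimators have the linear expansion that was known in fixed dimension. If $q>4$, $D\le n^{(q-4)/(q-2)-\eta}$ and a variance is nondegenerate, the studentized estimators are asymptotically normal with no assumption on the other components.

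**Keywords** Mixture with varying concentrations, principal components, high dimension, heavy tails, minimax rate, asymptotic normality

**2010 MSC** 62H25, 62G20, 62G35

## 1 Introduction

In a mixture with varying concentrations (MVC), each observation comes from one of $M$ subpopulations with known probabilities that depend on the observation. The distributions of the subpopulations are unknown, and signed weights allow one to estimate any of them [13]. Sugakova and Maiboroda [16] applied principal component (PC) analysis to the weighted covariance matrix. Their main result, Theorem 3, states that its eigenvalues and eigenvectors are asymptotically normal if the dimension is fixed, the eigenvalues are simple and *all* the components have fourth moments. They list growing dimension among the open problems.

These restrictions reflect properties of the estimator. The weights cancel the other components only in expectation, so a heavy-tailed component of no interest can destroy the estimate. Moreover, even for a homogeneous sample the leading eigenvalues have a bias of order $D/n$, where $D$ is the effective rank; see [7, 9] for precise expansions.

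For homogeneous samples this bias can be removed. Koltchinskii, Löffler and Nickl [12] estimate linear functionals of PC directions for Gaussian data with $D=o(n)$. Koltchinskii and Li [11] and Chang and Kuchibhotla [4] treat general smooth functionals by higher-order Taylor corrections. The applications in [4] need fourth moments and $d\log^2n=o(n)$, where $d$ is the dimension. These works impose moment conditions on all the data.

Robust covariance estimators [1, 14] tolerate a small fraction of outliers. Their operator-norm error contains $\sqrt{D/n}$ and a term which does not vanish for a fixed fraction. When most of the data are arbitrary and no concentrations are given, one can only produce a list of candidates [5].

In this paper we show that known concentrations allow both restrictions of [16] to be removed together. Let the component of interest have $q>2$ bounded moments, a separated eigenvalue and $D\le n^{1-\eta}$. Let the other components have $r$ bounded moments, where $r=0$ or $2\le r\le\min(q,4)$. Under the remaining assumptions of Section 3, we estimate the eigenvalue and any linear functional of the PC direction with error of order

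$$n^{-\gamma},\qquad \gamma=\frac{q-2}{2q-r}.$$

Under a mild condition on the concentrations, this rate cannot be improved for the first PC even in dimension two. Three cases deserve mention.

- For $r=0$ the other components are arbitrary and may make up most of the sample. The rate is $n^{-1/2+1/q}$. If $q>4$, $D\le n^{(q-4)/(q-2)-\eta}$ and a variance is nondegenerate, we also obtain asymptotic normality and confidence intervals.
- For $r=4$ we recover the limit law of [16, Theorem 3] and extend the underlying expansion to growing dimension.
- For $r=q<4$ we obtain the univariate heavy-tailed rate $n^{-1+2/q}$. To our knowledge this is new in high dimensions even for $M=1$.

For homogeneous data with light tails, the dimension ranges in [4, 12] are slightly wider than ours, and we claim no improvement there.

We use Taylor corrections computed from independent subsamples, as in [11]. Each factor of a correction is split into truncation levels, and only terms with a small *sum* of levels are kept. This is analogous to the truncation of higher-order influence functions in [15]. The truncation regions are ellipsoids. The first one is found by matrix multiplicative weights [2], a method used for outlier detection in [8]. The main new step is to adjust the subsequent ellipsoids by independent trial runs of the correction itself. This replaces fourth moment assumptions on the other components.

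Section 2 recalls the perturbation expansion of PCs. Section 3 describes the model. Section 4 deals with the covariance matrix and the correction terms. Section 5 contains the main theorem, Section 6 the confidence intervals, and Section 7 the lower bound. Open questions are collected in Section 8. One lemma is proved in the Appendix.

## 2 Classical principal components and their perturbations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the Loewner order. Let $\lambda$ be the $l$-th largest eigenvalue of a symmetric matrix $C$, let $v$ be a corresponding unit eigenvector, and put $S=(\lambda I-C)^+$. For another symmetric matrix $\tilde C$ we define $\tilde\lambda,\tilde v,\tilde S$ in the same way. Directions are determined up to sign, and all statements refer to the choice $\tilde v^Tv\ge0$.

We treat two functionals together:

$$\varphi(C)=\lambda,\quad a=v,\quad \tilde a=\tilde v;\qquad\text{or}\qquad \varphi(C)=b^Tv,\quad a=Sb,\quad\tilde a=\tilde Sb,$$

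where $b$ is a given unit vector. Put $\Delta=C-\tilde C$. A *chain of length $s$* is an expression

$$u^T\Delta B_{s-1}\Delta\cdots B_1\Delta\tilde v \tag{1}$$

with $s$ factors $\Delta$. The next lemma is a form of the classical perturbation series [10].

**Lemma 1.** Let $\tilde\lambda$ be at distance at least $c>0$ from the other eigenvalues of $\tilde C$, and let $s_0\ge2$. There is $A=A(c,s_0)$ such that, for $\|\Delta\|\le1/A$,

$$\Big|\varphi(C)-\varphi(\tilde C)-\tilde a^T\Delta\tilde v-\sum_i\mathcal C_i\Big|\le A\|\Delta\|^{s_0+1}.$$

The sum consists of at most $A$ chains $\mathcal C_i$ of lengths $2,\dots,s_0$. Their vectors $u$ and matrices $B_h$ are explicit functions of $\tilde v,\tilde S,b$, with norms at most $A$.

**Proof.** By the Weyl and Davis–Kahan inequalities, $y=v/(\tilde v^Tv)$ satisfies $|y-\tilde v|\le A\|\Delta\|$. The equation $Cy=\lambda y$ gives

$$\lambda=\tilde\lambda+\tilde v^T\Delta y,\qquad y=\tilde v+\tilde S\Delta y-(\tilde v^T\Delta y)\tilde Sy .$$

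The right-hand side of the second equation is $A\|\Delta\|$-Lipschitz in $y$ on $\{|y|\le2\}$. So $s_0$ iterations started at $\tilde v$ give $y$ up to $O(\|\Delta\|^{s_0+1})$.

Substitute the result into the first equation, or into the binomial expansion of $b^Tv=b^Ty\,(1+|y-\tilde v|^2)^{-1/2}$, and drop the terms of degree above $s_0$. The linear term is $\tilde a^T\Delta\tilde v$. The terms of higher degree are products of chains. A product of chains is itself a chain, with matrices of the form $\tilde vu^T$ at the junctions. □

## 3 Mixtures with varying concentrations

We observe independent vectors $X_1,\dots,X_n\in\mathbb R^d$ with

$$\mathsf P\{X_j\in\cdot\}=\sum_{m=1}^Mp_j^mF_m(\cdot).$$

The probability vectors $p_j=(p_j^1,\dots,p_j^M)^T$ are known. Put $\Gamma=\sum_jp_jp_j^T$. From now on $\mu$ and $C$ are the mean and covariance matrix of one component $F_k$.

Fix $M$, $q>2$, $r\in\{0\}\cup[2,\min(q,4)]$, $K\ge1$, $c_0>0$ and $\eta\in(0,1)$. Everything else may depend on $n$. We assume the following.

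(i) For all unit vectors $u$,
$$\int|u^T(x-\mu)|^qdF_k\le K,\qquad\int|x-\mu|^qdF_k\le KD^{q/2}.$$

(ii) For every $m$, the inequalities in (i) hold with $F_m$ and $r$ in place of $F_k$ and $q$.

(iii) $\Gamma\succeq c_0nI$.

(iv) The eigenvalue $\lambda$ is at distance at least $c_0$ from the other $d-1$ eigenvalues of $C$.

(v) $1\le D\le n^{1-\eta}$ and $d\le n^K$.

For $r=0$, assumption (ii) is void. For $D=d$, the second inequality in (i) follows from the first. The estimators use $q,r,D,\eta$, but not $K$ or $c_0$.

The letter $A$ denotes constants which depend only on the fixed parameters. We write $x\lesssim y$ for $x\le A(\log n)^Ay$. "With high probability" (w.h.p.) means with probability tending to one uniformly over the models satisfying the assumptions. Put

$$\alpha=\frac q2-1,\qquad\theta=1-\frac r4,\qquad T_0=\Big(\frac nD\Big)^{\frac1{2(\alpha+\theta)}},\qquad\varepsilon=\Big(\frac Dn\Big)^\gamma .$$

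Then

$$\gamma=\frac{\alpha}{2(\alpha+\theta)},\qquad\varepsilon=T_0^{-\alpha}=T_0^\theta\sqrt{D/n}. \tag{2}$$

We write $\nu(f)=\int f\,d\nu$. Let $F_{mm'}$ be the law of $(X-X')/\sqrt2$ for independent $X\sim F_m$ and $X'\sim F_{m'}$. Put

$$F=F_{kk},\qquad Q=\sum_{m,m'}F_{mm'}.$$

Then $F(xx^T)=C$. The measure $F$ satisfies the bounds in (i), and $Q$ satisfies those in (ii), with $0$ in place of $\mu$ and $A$ in place of $K$.

We set aside a small *auxiliary sample*, chosen from the concentrations alone. As long as at most $c_0n/2$ observations have been removed, the Gram matrix of the others is at least $c_0nI/2$. By the Cauchy–Binet formula, the others then contain a group $G$ of $M$ indices with $\det(p_j:j\in G)^2\ge(c_0/2)^M$. We repeatedly remove a group maximizing this squared determinant.

Every coordinate vector $e_m$ is a combination of the $p_j$, $j\in G$, with coefficients bounded by $A$. Hence $\sum_{j\in G}p_j^m\ge1/A$ for all $m$, and $\sum_{j\in G}\omega_jp_j=e_k$ with $|\omega_j|\le A$. Two groups $G,G'$ form a *unit*, which gives the random measures

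$$\nu=\sum_{j\in G,\,j'\in G'}\omega_j\omega_{j'}\delta_{(X_j-X_{j'})/\sqrt2},\qquad\pi=\sum_{j\in G,\,j'\in G'}\delta_{(X_j-X_{j'})/\sqrt2}.$$

They satisfy $\mathsf E\nu=F$ and $Q/A\le\mathsf E\pi\le AQ$.

A *batch* consists of $n'=\lfloor n/\log^3n\rfloor$ units. If $\bar\nu$ is the average of their measures $\nu$, then

$$\mathsf E\bar\nu(f)=F(f),\qquad\operatorname{Var}\bar\nu(f)\lesssim Q(f^2)/n. \tag{3}$$

We shall use $O(\log n)$ disjoint batches, so the auxiliary sample has size $o(n)$. The remaining observations form the *main sample*. Its Gram matrix $\Gamma'$ satisfies $\|\Gamma-\Gamma'\|=o(n)$. Its minimax weights [13] are $w_j=e_k^T(\Gamma')^{-1}p_j$, and

$$\sum_jw_jp_j=e_k,\qquad|w_j|\le A/n.$$

## 4 Estimation of covariance matrices and chains

The first batch is used to find an ellipsoid on which the second moments of all the components are under control.

**Lemma 2.** Under (iii) and (v), one can compute from one batch a matrix $W\succeq0$ with $\operatorname{tr}W=1$ such that the function

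$$g_0(x)=1+|x|^2/D+x^TWx$$

satisfies $\|Q(xx^T/g_0)\|\le A$ w.h.p.

The proof is in the Appendix. We work on the event of this lemma. A *gauge* is a function $g(x)=g_0(x)+x^TVx$ with $V\succeq0$ and $\operatorname{tr}V\lesssim1$.

**Lemma 3.** For every gauge $g$ and every $T\ge1$,

$$\|F(xx^T\mathbb 1\{g>T\})\|\lesssim T^{-\alpha}, \tag{4}$$

$$\|Q(g\,xx^T\mathbb 1\{g\le T\})\|\lesssim T^{2\theta},\qquad Q(g|x|^2\mathbb 1\{g\le T\})\lesssim DT^{2\theta}. \tag{5}$$

**Proof.** Diagonalize $W+V$ and apply Minkowski's inequality. This gives $F(g^{q/2})\lesssim1$, and also $Q(g^{r/2})\lesssim1$ if $r\ge2$. For a unit vector $u$, Hölder's inequality gives

$$F((u^Tx)^2\mathbb 1\{g>T\})\le AF\{g>T\}^{1-2/q}\lesssim T^{-\alpha}.$$

On $\{g\le T\}$ we have $g\le T^{2\theta}g^{r/2-1}$. So (5) follows from

$$Q(g^{r/2-1}(u^Tx)^2)\lesssim1,\qquad Q(g^{r/2-1}|x|^2)\lesssim D.$$

For $r\ge2$ these bounds hold by Hölder's inequality and (ii). For $r=0$ they follow from $g\ge g_0\ge|x|^2/D$ and Lemma 2. □

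From the second batch we compute the pilot estimator

$$\tilde C=\bar\nu(xx^T\mathbb 1\{g_0\le T_0\}).$$

**Theorem 1.** Under (i)–(iii) and (v), $\|\tilde C-C\|\lesssim\varepsilon$ w.h.p.

**Proof.** Condition on $W$. By (4), the bias is $\lesssim T_0^{-\alpha}=\varepsilon$. The contribution $Y=\nu(xx^T\mathbb 1\{g_0\le T_0\})$ of one unit satisfies $\|Y\|\le ADT_0$. By (5),

$$\|\mathsf EY^2\|\le A\|Q(|x|^2xx^T\mathbb 1\{g_0\le T_0\})\|\lesssim DT_0^{2\theta}.$$

Since $\log d\le K\log n$, the matrix Bernstein inequality [17, Theorem 1.4] gives, w.h.p.,

$$\|\tilde C-\mathsf E\tilde C\|\lesssim T_0^\theta\sqrt{D/n}+DT_0/n=\varepsilon+\varepsilon T_0^{-(q-r)/2}\le2\varepsilon .\qquad□$$

Substituting $\tilde C$ into $\varphi$ guarantees only the accuracy $\varepsilon=D^\gamma n^{-\gamma}$. To remove the factor $D^\gamma$, we estimate the chains (1) with $\Delta=C-\tilde C$. Put

$$T_t=2^tT_0,\qquad t_*=\Big\lfloor\frac{\log_2D}{2(\alpha+\theta)}\Big\rfloor,\qquad\sigma_{i,t}=\varepsilon^i2^{\theta t},\qquad J=\lceil4\log n\rceil .$$

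Since $\alpha+\theta\ge q/4>1/2$, we have

$$T_{t_*}\le n,\qquad2^{-\alpha t_*}\le AD^{-\gamma},\qquad2^{\theta t_*}D^{-1/2}\le D^{-\gamma}. \tag{6}$$

A function $g$ and a batch define the matrices

$$\hat\Delta_0=\bar\nu(xx^T\mathbb 1\{g\le T_0\})-\tilde C,\qquad\hat\Delta_t=\bar\nu(xx^T\mathbb 1\{T_{t-1}<g\le T_t\}),\quad t\ge1.$$

Let $\Delta_t$ be their expectations over the batch. These do not depend on which batch is used. If $g$ is a gauge, then (4) and Theorem 1 give

$$\sum_{t\ge0}\Delta_t=\Delta,\qquad\|\Delta_t\|\lesssim\varepsilon2^{-\alpha t}. \tag{7}$$

Fix a chain (1) and put $B_s=I$. Suppose that $g_1,\dots,g_i$ have been chosen. A *run of length $i$* takes $i$ new batches and forms $\hat\Delta_t^{(h)}$ from $g_h$ and the $h$-th of them. Starting from $y_{0,0}=\tilde v$ and $y_{0,t}=0$ for $t>0$, it computes

$$y_{h,t}=B_h\sum_{t'=0}^t\hat\Delta^{(h)}_{t-t'}\,y_{h-1,t'},\qquad1\le h\le i,\quad0\le t\le t_*. \tag{8}$$

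The functions $g_i$ are chosen in turn. For $i=0,\dots,s-1$, make $J$ *trial runs* of length $i$, with outputs $y^{(1)}_{i,t},\dots,y^{(J)}_{i,t}$, and put

$$g_{i+1}(x)=g_0(x)+\sum_{j=1}^J\sum_{t=0}^{t_*}\frac{(x^Ty^{(j)}_{i,t})^2}{\sigma_{i,t}^2}. \tag{9}$$

Finally make one run of length $s$, and estimate the chain by

$$\hat{\mathcal C}=u^T\sum_{t=0}^{t_*}y_{s,t}.$$

For fixed $s$ this takes $O(\log n)$ batches.

**Theorem 2.** Assume (i)–(iii) and (v), and fix $s$. Let $\mathcal C$ be a chain of length $s$ whose coefficients are functions of $\tilde C$, with norms at most $A$ w.h.p. Then w.h.p.

$$|\hat{\mathcal C}-\mathcal C|\lesssim\varepsilon^{s-1}n^{-\gamma}.$$

The implied constants may depend on $s$.

**Proof.** Condition on the first two batches. We prove the following by induction on $i\le s$. W.h.p. the functions $g_1,\dots,g_i$ are gauges and, conditionally on the data used to construct them, every run of length $i$ on new batches satisfies

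$$|\mathsf Ey_{i,t}|\lesssim\varepsilon^i2^{-\alpha t},\qquad\|\operatorname{Cov}y_{i,t}\|\lesssim\frac{\sigma_{i,t}^2}D,\qquad\operatorname{tr}\operatorname{Cov}y_{i,t}\lesssim\sigma_{i,t}^2 \tag{10}$$

for $t\le t_*$. The mean $m_{i,t}=\mathsf Ey_{i,t}$ is the same for all such runs, because (8) is linear in each batch. For $i=0$ the claim is trivial. Assume it for some $i<s$, and write $g=g_{i+1}$.

*Step 1: $g$ is a gauge.* By (10), $\mathsf E|y_{i,t}|^2\lesssim\sigma_{i,t}^2$. The trace of the quadratic form added in (9) therefore has expectation $\lesssim1$. By Markov's inequality it is $\lesssim1$ with probability at least $1-1/\log n$.

*Step 2: $g$ dominates the unknown means.* By (10) there is a deterministic function $\tau$ such that, for every run,

$$\operatorname{Var}(x^Ty_{i,t})\le\sigma_{i,t}^2\tau(x)^2,\qquad\tau(x)^2\lesssim|x|^2/D\le g(x).$$

Let $\mathcal B$ be the set of $x$ such that, for some $t\le t_*$, all the $J$ trial runs satisfy

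$$|x^T(y^{(j)}_{i,t}-m_{i,t})|>2\sigma_{i,t}\tau(x).$$

The trial runs are conditionally independent. By Chebyshev's inequality and Fubini's theorem, $\mathsf EQ(\mathcal B)\le M^2(t_*+1)4^{-J}$. Thus $Q(\mathcal B)\le n^{-4}$ w.h.p.

If $x\notin\mathcal B$, then for each $t$ some trial run gives

$$(x^Tm_{i,t})^2\le2(x^Ty^{(j)}_{i,t})^2+8\sigma_{i,t}^2\tau(x)^2\lesssim\sigma_{i,t}^2g(x).$$

Now condition on the trial runs as well. A new run satisfies

$$\mathsf E(x^Ty_{i,t})^2\lesssim\sigma_{i,t}^2\big(g(x)+|x|^2\mathbb 1\{x\in\mathcal B\}\big)\quad\text{for all }x. \tag{11}$$

*Step 3: one more factor.* Fix $t'+t''=t\le t_*$. Put $y=y_{i,t'}$ and $\hat\Delta=\hat\Delta^{(i+1)}_{t''}$. They are independent, so

$$\operatorname{Cov}(\hat\Delta y)=\Delta_{t''}\operatorname{Cov}(y)\Delta_{t''}+\mathsf E\operatorname{Cov}(\hat\Delta y\mid y).$$

By (7) and (10), the first term has norm $\lesssim\varepsilon^2\sigma_{i,t'}^2/D$ and trace $\lesssim\varepsilon^2\sigma_{i,t'}^2$.

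For a unit vector $e$, (3) gives

$$\mathsf E\operatorname{Var}(e^T\hat\Delta y\mid y)\lesssim\frac1nQ\big((e^Tx)^2\,\mathsf E(x^Ty)^2\,\mathbb 1\{g\le T_{t''}\}\big).$$

Insert (11). On $\{g\le T_{t''}\}$ we have $|x|^4\le(DT_{t_*})^2\le n^4$, so the integral of $|x|^4$ over this part of $\mathcal B$ is at most one. By (5) and (2), the last display is

$$\lesssim\sigma_{i,t'}^2T_{t''}^{2\theta}/n=\sigma_{i+1,t}^2/D.$$

Summing over an orthonormal basis and using the second bound in (5), we find in the same way that the trace is $\lesssim\sigma_{i+1,t}^2$.

The sum in (8) has $O(\log n)$ terms and $\|B_{i+1}\|\le A$. This proves the two covariance bounds in (10) for $i+1$. The bound for the mean follows from (7). The induction is complete.

*Step 4: the final run.* By (7),

$$\mathcal C=\sum_{t_1,\dots,t_s\ge0}u^T\Delta^{(s)}_{t_s}B_{s-1}\cdots B_1\Delta^{(1)}_{t_1}\tilde v.$$

The conditional mean of $\hat{\mathcal C}$ is the part of this sum with $t_1+\dots+t_s\le t_*$. By (6), the bias is

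$$\lesssim\varepsilon^s\sum_{t>t_*}(t+1)^s2^{-\alpha t}\lesssim\varepsilon^sD^{-\gamma}.$$

By (10) and (6), the conditional standard deviation is $\lesssim\varepsilon^s2^{\theta t_*}D^{-1/2}\le\varepsilon^sD^{-\gamma}$. Since $\varepsilon D^{-\gamma}=n^{-\gamma}$, Chebyshev's inequality finishes the proof. □

## 5 Principal components for mixtures

The linear term of Lemma 1 involves only two known directions. We estimate it from the main sample. For $T\in[1,\infty]$ put

$$H(x,y)=(\tilde a^T(x-y))^2+(\tilde v^T(x-y))^2,$$

$$h(x,y)=\tfrac12\,\tilde a^T(x-y)(x-y)^T\tilde v\;\mathbb 1\{H(x,y)\le T\},\qquad\hat U=\sum_{j,j'}w_jw_{j'}h(X_j,X_{j'}).$$

Take the chains of Lemma 1 with $s_0=\lceil1/\eta\rceil$ and define

$$\hat\varphi=\varphi(\tilde C)+\hat U-\tilde a^T\tilde C\tilde v+\sum_i\hat{\mathcal C}_i .$$

For fixed $M,q,r,\eta$, this estimator requires a number of arithmetic and spectral operations polynomial in $n$.

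**Theorem 3.** Assume (i)–(v).

(a) For any $T$, w.h.p.

$$\big|\hat\varphi-\varphi(C)-(\hat U-\tilde a^TC\tilde v)\big|\lesssim(D/n^2)^\gamma. \tag{12}$$

(b) If $T=n^{2/(2q-r)}$, then for every $x>0$

$$\mathsf P\{|\hat\varphi-\varphi(C)|>xn^{-\gamma}\}\le A/x+o(1),$$

uniformly over the models satisfying the assumptions.

(c) Let $r=4$ and $T=\infty$. Let $w_j^*=e_k^T\Gamma^{-1}p_j$ be the minimax weights of the whole sample, and put

$$Z=\sum_{j=1}^nw_j^*(X_j-\mu)(X_j-\mu)^T-C.$$

Then

$$\hat\varphi-\varphi(C)=a^TZv+o_P(n^{-1/2}). \tag{13}$$

Suppose also that the functions $(u^T(x-\mu))^4$ are uniformly integrable under $F_m$ over all $n$, $m$ and unit $u$, and that $\liminf n\operatorname{Var}(a^TZv)>0$. Then

$$\frac{\hat\varphi-\varphi(C)}{\sqrt{\operatorname{Var}(a^TZv)}}\xrightarrow{\mathrm W}N(0,1).$$

**Remark.** The assumptions of [16, Theorem 3] imply (i)–(v) for large $n$, with $q=r=4$ and $D=d$. In that setting the weighted covariance matrix equals $C+Z+O_P(1/n)$, so $\sqrt nZ$ converges to the Gaussian matrix $\mathbf Z_k$ of [16, Theorem 2].

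Apply (13) to the eigenvalues and to the coordinates of the eigenvectors. This gives the joint limits $v^T\mathbf Z_kv$ and $S\mathbf Z_kv$ for our estimators, which is the conclusion of [16, Theorem 3]. (The second limit is printed there with the opposite sign, which does not change its distribution.)

**Proof.** (a) By Theorem 1 and (iv), w.h.p. Lemma 1 applies with $c=c_0/2$. Standard perturbation bounds for $\tilde v$ and $\tilde S$ also give

$$|\tilde v-v|+|\tilde a-a|\lesssim\varepsilon\to0. \tag{14}$$

Since $\varepsilon\le n^{-\eta\gamma}$, the remainder in Lemma 1 is $\lesssim\varepsilon^{s_0+1}\le\varepsilon n^{-\gamma}$. Each chain has length at least two, so by Theorem 2 it is estimated with error $\lesssim\varepsilon n^{-\gamma}$. Finally, $\varepsilon n^{-\gamma}=(D/n^2)^\gamma$.

(b) Condition on the auxiliary sample, on the event (14). Let $h_1(x)=\int h(x,y)\,dF_k(y)$. Write $\sum_jw_j\delta_{X_j}=F_k+\zeta$, where $\zeta$ is a sum of independent centered signed measures. Then

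$$\hat U=(F_k\otimes F_k)(h)+L+R,\qquad L=2\zeta(h_1),\qquad R=(\zeta\otimes\zeta)(h).$$

We have $|h|\le H\mathbb 1\{H\le T\}$, and hence $h^2\le T^{2\theta}H^{r/2}$. By (ii), $(F_m\otimes F_{m'})(h^2)\le AT^{2\theta}$ for all $m,m'$.

In $R$, the terms indexed by distinct pairs $\{j,j'\}$, $j\ne j'$, are orthogonal. The terms with $j=j'$ are bounded in $L^1$ using $h(x,x)=0$. Since $|w_j|\le A/n$, we obtain

$$\mathsf EL^2\le AT^{2\theta}/n,\qquad\mathsf E|R|\le AT^\theta/n. \tag{15}$$

By (i),

$$|(F_k\otimes F_k)(h)-\tilde a^TC\tilde v|\le(F_k\otimes F_k)(H\mathbb 1\{H>T\})\le AT^{-\alpha}. \tag{16}$$

For the stated $T$ we have $T^{-\alpha}=T^\theta/\sqrt n=n^{-\gamma}$. By (v), the error in (12) is $o(n^{-\gamma})$, logarithmic factors included. Markov's inequality gives (b).

(c) Now $\theta=0$ and $\gamma=1/2$. The bounds (15) hold with $T^\theta=1$, and there is no truncation bias. Moreover,

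$$2h_1(x)=\tilde a^T(x-\mu)(x-\mu)^T\tilde v+\text{const}.$$

Thus $L=\tilde a^TZ'\tilde v$, where $Z'$ is defined like $Z$ with the weights $w_j$, extended by zero to the auxiliary sample.

The matrix $Z'$ is independent of $(\tilde a,\tilde v)$, and $\mathsf E(u_1^TZ'u_2)^2\le A|u_1|^2|u_2|^2/n$ for fixed vectors $u_1,u_2$. By (14), $L=a^TZ'v+o_P(n^{-1/2})$. Both sets of weights are unbiased, so

$$\sum_j(w_j-w_j^*)^2=((\Gamma')^{-1})_{kk}-(\Gamma^{-1})_{kk}=o(1/n).$$

Hence $Z'$ may be replaced by $Z$, and (13) follows from (12). Since $|w_j^*|\le A/n$, the additional assumptions give the Lindeberg condition for $a^TZv$. □

## 6 Confidence intervals for eigenvalues and PC directions

If the component of interest has more than four moments, asymptotic normality does not require any moments of the other components. The variance may then be of larger order than $1/n$, but it can be estimated.

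Let $\hat h_j=\sum_{j'}w_{j'}h(X_j,X_{j'})$. Let $\hat\xi_j$ be the residuals of the least squares regression of $\hat h_j$ on $p_j$ over the main sample, and put

$$\hat s^2=4\sum_jw_j^2\hat\xi_j^2 .$$

**Theorem 4.** Assume (i)–(v) with $q>4$. The value $r=0$ is allowed. Suppose that

$$D\le n^{\frac{q-4+r/2}{q-2}-\eta},\qquad T=n^\beta\quad\text{with a fixed }\beta\in\Big(\frac1{q-2},\frac12\Big),$$

and that $a^T(x-\mu)(x-\mu)^Tv$ has variance at least $c_0$ under $F_k$. Then

$$\frac{\hat\varphi-\varphi(C)}{\hat s}\xrightarrow{\mathrm W}N(0,1).$$

Moreover, $\hat s=O_P(n^{\beta\theta-1/2})$. If all the components happen to satisfy the first inequality of (i) with exponent 4, then $\hat s=O_P(n^{-1/2})$, whichever $r$ was used in the construction.

So $\hat\varphi\pm z\hat s$, with $z$ a standard normal quantile, is an asymptotically exact confidence interval. If (i) holds for every $q$, with a constant depending on $q$, any $D\le n^{1-\eta}$ is covered by taking $q$ large and decreasing $\eta$.

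**Proof.** The bound on $D$ gives $(D/n^2)^\gamma\le n^{-1/2-\eta\gamma}$. Also $T^{-\alpha}=o(n^{-1/2})$ and $T/n=o(n^{-1/2})$. By (12), (15) and (16),

$$\hat\varphi-\varphi(C)=L+o_P(n^{-1/2}).$$

Condition on the auxiliary sample, on the event (14). Put $\xi_j=h_1(X_j)-\mathsf Eh_1(X_j)$. Then $L=2\sum_jw_j\xi_j$, and we denote its variance by $s^2$.

As $q>4$ and $T\to\infty$, truncation changes $h_1$ by $o(1)$ in $L^2(F_k)$. Together with (14), this gives $\operatorname{Var}_{F_k}(2h_1)\ge c_0/2$ for large $n$. Next,

$$\operatorname{Var}\xi_j\ge p_j^k\operatorname{Var}_{F_k}h_1,\qquad1=\Big(\sum_jw_jp_j^k\Big)^2\le n\sum_jw_j^2p_j^k .$$

Therefore $s^2\ge c_0/(2n)$. The summands of $L$ are bounded by $AT/n=o(s)$, so $L/s\xrightarrow{\mathrm W}N(0,1)$.

It remains to show that $\hat s/s\to1$ in probability. The sum $4\sum_jw_j^2\xi_j^2$ has mean $s^2$ and variance at most $A(T/n)^2s^2=o(s^4)$.

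Put $\delta_j=\hat h_j-h_1(X_j)$. Conditioning on $X_j$ shows that $\mathsf E\delta_j^2\le AT^2/n$. Let $\Pi$ be the rank $M$ projector of the regression. Since $\mathsf Eh_1(X_j)$ is linear in $p_j$, we have $\hat\xi=(I-\Pi)(\xi+\delta)$. Hence

$$\mathsf E|\hat\xi-\xi|^2\le2\mathsf E|\Pi\xi|^2+2\mathsf E|\delta|^2\le AT^2,$$

and $\sum_jw_j^2(\hat\xi_j-\xi_j)^2=O_P(T^2/n^2)=o_P(s^2)$. The triangle inequality gives $\hat s/s\to1$.

The first bound on $\hat s$ follows from (15). Under bounded fourth moments, $(F_m\otimes F_{m'})(h^2)\le A$, which gives the second. □

## 7 Optimality of the rate

If every observation carries its label, the other components are irrelevant. A lower bound depending on $r$ therefore needs some actual mixing. The condition below holds, for example, if $p_j^k\le1-1/K$ for all $j$. The proof adapts the two-point argument for heavy-tailed means [6].

**Theorem 5.** Let $l=1$, $d\ge2$, $c_0\le1/2$, and let $K$ be larger than a constant depending on $q$. Suppose that either $r=q$ or

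$$\sum_{j=1}^n\frac{(p_j^k)^2}{1-p_j^k}\le Kn.$$

For large $n$ there are two mixtures with these concentrations which satisfy (i), (ii) and (iv) and have the following property. Every estimator of $\lambda$, and every estimator of $|e_2^Tv|$, has error at least $n^{-\gamma}/A$ with probability at least $1/3$ under one of the two mixtures.

**Proof.** Let $G_0$ be uniform on $\{\pm2e_1,\pm\sqrt2e_2\}$. Let $G_1$ be uniform on $\{\pm\rho(e_1+e_2)/\sqrt2\}$, where $\rho=(A_1n)^{1/(2q-r)}$ and $A_1$ is a large constant. Put

$$G(t)=(1-t)G_0+tG_1,\qquad\kappa=\rho^{-q}/4,\qquad\delta=\rho^{-r}/4.$$

In both mixtures let $F_m=G(\delta)$ for $m\ne k$. Let $F_k=G(\kappa)$ in the first mixture and $F_k=G(2\kappa)$ in the second. Then (i) and (ii) hold.

The two laws of $X_j$ are $G(t_j)$ and $G(t_j+p_j^k\kappa)$, where $t_j=p_j^k\kappa+(1-p_j^k)\delta\le1/4$. The sum of their $\chi^2$ divergences is

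$$\sum_j\frac{(p_j^k\kappa)^2}{t_j(1-t_j)}\le\frac{2Kn\kappa^2}\delta=\frac K{2A_1}.$$

Here we used $t_j=\delta$ if $r=q$, and $t_j\ge(1-p_j^k)\delta$ otherwise. For large $A_1$, the total variation distance between the two laws of the sample is at most $1/3$.

On the first two coordinates, the covariance matrix of $G(t)$ is

$$(1-t)\begin{pmatrix}2&0\\0&1\end{pmatrix}+\frac{t\rho^2}2\begin{pmatrix}1&1\\1&1\end{pmatrix},$$

and it vanishes elsewhere. For $t\in\{\kappa,2\kappa\}$ we have $t\rho^2\to0$. So (iv) holds, and both $\lambda-2$ and $|e_2^Tv|$ equal $(1+o(1))t\rho^2/2$.

Each parameter thus differs between the two mixtures by a quantity of order $\rho^{2-q}$, that is, of order $n^{-\gamma}$. Le Cam's two-point inequality completes the proof. □

## 8 Discussion

Under assumptions (i)–(v), a PC of one mixture component can be estimated in high dimensions at the rate which is optimal in dimension two, even if nothing is known about the other components. Several questions remain.

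1. For $0<r<2$ the proof of Theorem 5 still works, but our upper bound is only the one for $r=0$. We do not know the minimax rate in this range for large $D$.

2. Assumption (v) cannot be extended to $D=d$ with $d/n\to\infty$. In that regime a rank-one spike of bounded size is undetectable even in a homogeneous Gaussian sample [3]. The range between $n^{1-\eta}$ and $n$ is not treated here. We also do not know whether the smaller range of $D$ in Theorem 4 is necessary.

3. The estimators need the moment orders and a bound $D$, and the sample splitting was chosen for the convenience of the proofs. We have not studied their finite-sample performance. Multiple eigenvalues and a growing number of components are not covered.

## A Appendix

**Proof of Lemma 2.** Let $\pi_1,\dots,\pi_{n'}$ be the measures $\pi$ of the units in the batch. Starting from $Y_0=0$, define

$$W_i=\frac{e^{Y_{i-1}}}{\operatorname{tr}e^{Y_{i-1}}},\qquad f_i(x)=1+\frac{|x|^2}D+x^TW_ix,$$

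$$H_i=\frac{\pi_i(xx^T/f_i)}{M^2D},\qquad Y_i=Y_{i-1}+H_i .$$

Put $W=\sum_iW_i/n'$. Each $\pi_i$ has mass $M^2$, so $0\preceq H_i\preceq I$ and $\operatorname{tr}(W_iH_i)\le1/D$.

The Golden–Thompson inequality and $e^{H_i}\preceq I+2H_i$ give $\operatorname{tr}e^{Y_i}\le(1+2/D)\operatorname{tr}e^{Y_{i-1}}$. Hence

$$\|Y_{n'}\|\le\log d+2n'/D. \tag{17}$$

Let $\mathsf E_i$ denote expectation given the first $i-1$ units, and put $\bar H_i=\mathsf E_iH_i$. Since $e^{-H_i}\preceq I-H_i/2$, we have $\log\mathsf E_ie^{-H_i}\preceq-\bar H_i/2$.

We use the inequality $\mathsf E\operatorname{tr}e^{B+X}\le\operatorname{tr}\exp(B+\log\mathsf Ee^X)$, valid for a fixed symmetric $B$ and a random symmetric $X$ [17, Corollary 3.3]. Applying it conditionally at each step gives

$$\mathsf E\operatorname{tr}\exp\Big(\frac12\sum_i\bar H_i-Y_{n'}\Big)\le d.$$

By Markov's inequality and (17), with probability at least $1-1/n$,

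$$\Big\|\sum_i\bar H_i\Big\|\le4\log(dn)+4n'/D.$$

Since $\mathsf E\pi_i\ge Q/A$, we have $Q(xx^T/f_i)\preceq AD\bar H_i$. The function $g_0$ is the average of the $f_i$, so $1/g_0\le\sum_i1/(n'f_i)$ by convexity. Therefore

$$\|Q(xx^T/g_0)\|\le A\big(1+D\log(dn)/n'\big),$$

which is bounded by (v). □
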